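# Lipschitzian properties of polyhedral multifunctions with nonconvex range

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gowda and Sznajder proved that a polyhedral multifunction $F:R^n\to R^m$ with convex range has a Lipschitzian inverse exactly when it is open. We remove the assumption on the range. For every polyhedral multifunction, $F^{-1}$ is Lipschitzian if and only if the homogenization of $F$ is open, and if and only if $F$ is open and satisfies a finite condition on recession cones. In that case the points of $F^{-1}(y)$ nearest to $a$ lie in a subset of $F^{-1}(y)$ of bounded cardinality which is polyhedral and Lipschitzian in $(y,a)$. We also determine the ranges on which openness alone always suffices. They are the connected ones in which, for each direction, the half-lines with that direction have a connected union. Contrary to an assertion in the literature, connectedness alone is not enough, even for piecewise affine maps of the plane or for affine variational inequalities.

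*Keywords:* Polyhedral multifunction; Lipschitzian; Open; Recession cone; Error bound; Affine variational inequality

## 1. Introduction

Let $F:R^n\to R^m$ be a multifunction whose graph is a finite union of polyhedral sets. Such an $F$ is called *polyhedral*. It is *open* if it maps open subsets of $R^n$ onto relatively open subsets of its range $\operatorname{ran}F$. With $B$ denoting the closed unit ball, a multifunction $G$ is *Lipschitzian* if, for some $\gamma>0$,

$$G(y)\subseteq G(z)+\gamma\|y-z\|B\quad\text{for all }y,z\in\operatorname{dom}G. \tag{1}$$

It is *locally lower Lipschitzian* at $y$ if such an inclusion holds for this $y$ and all nearby $z\in\operatorname{dom}G$. Robinson [10] showed that the corresponding local upper estimate holds for every polyhedral multifunction. Gowda and Sznajder [7, Theorem 3] proved that, *when $\operatorname{ran}F$ is convex*, the following are equivalent: $F^{-1}$ is locally lower Lipschitzian on $\operatorname{ran}F$; $F$ is open; $F^{-1}$ is Lipschitzian. They asked what happens for a nonconvex range and gave a partial answer for piecewise affine maps of $R^n$ into itself. The purpose of this paper is to answer the question in general.

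The question matters because the data for which a complementarity problem or variational inequality is solvable often form a nonconvex set. The closest later work known to us is that of Lee and Pham [9], who characterize the openness of semialgebraic multifunctions by local Hölder estimates. In Remark 3.1 of the arXiv version of their paper, they assert without a full proof that the theorem of [7] remains true when the range is merely connected. The remark is not used in their paper, and we shall see that it fails for unbounded ranges. Two parallel half-lines in the range may stay a fixed distance apart while their inverse images diverge.

Our main theorem (Section 3) shows that this is the only obstruction. With no assumption on the range, $F^{-1}$ is Lipschitzian if and only if a polyhedral multifunction $\widehat F$, obtained from $F$ by homogenization, is open. Equivalently, $F$ is open and satisfies a finite condition on the recession cones of its pieces. The theorem also strengthens the conclusion of [7], even for convex ranges: $F^{-1}$ is a union of uniformly Lipschitzian polyhedral multifunctions with a bounded number of values. Unlike the single-valued selection theorems in [1] and [12], this needs neither convex values nor a continuous selection to start from.

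In Section 4 we find exactly which sets can replace the convex range in the theorem of [7]. They include all star-shaped and all bounded connected finite unions of polyhedral sets. Section 5 treats error bounds. In Section 6 we characterize the affine variational inequalities whose solution map is Lipschitzian on its domain, without assuming solvability for all data.

## 2. Preliminaries

Norms on $R^n$ are Euclidean unless stated otherwise. We write $0^+P$ for the recession cone of a nonempty polyhedral set $P$, and use the standard facts about such sets in [11] and [14]. The empty set counts as connected.

Directly from the definition, $F$ is open if and only if $F^{-1}$ is *lower semicontinuous* on its domain. This means that $\operatorname{dist}(x,F^{-1}(y^\nu))\to0$ whenever $x\in F^{-1}(y)$ and $y^\nu\to y$ in $\operatorname{ran}F$.

For a polyhedral multifunction $F$ we fix a representation

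$$\operatorname{Graph}F=\bigcup_{j=1}^L G_j,\qquad G_j=\{(x,y):A_jx+D_jy\le b_j\}\ne\emptyset .$$

Let $\Lambda_j$ be the projection of $G_j$ onto $R^m$. Then $\operatorname{ran}F=\bigcup_j\Lambda_j$, and $0^+\Lambda_j$ is the projection of $0^+G_j$. Disjoint polyhedral sets are a positive distance apart, so we may fix $\delta>0$ such that any two disjoint sets $\Lambda_i,\Lambda_j$ are at distance at least $\delta$.

The *homogenization* $\widehat F:R^n\to R^{m+1}$ has as its graph the closure of

$$\{(tx,ty,t):t>0,\ (x,y)\in\operatorname{Graph}F\}.$$

This closure is the union of the polyhedral cones $\widehat G_j=\{(x,y,t):A_jx+D_jy\le tb_j,\ t\ge0\}$. Hence

$$\widehat F^{-1}(y,t)=tF^{-1}(y/t)\quad(t>0),\qquad \widehat F^{-1}(d,0)=\Big\{u:(u,d)\in\bigcup_j0^+G_j\Big\}.$$

We say that $F$ satisfies the *recession condition* if the following holds.

**(R)** Whenever $(u,d)\in0^+G_i$ and $d\in0^+\Lambda_j$, there is an index $k$ with $(u,d)\in0^+G_k$ and $\Lambda_k\cap\Lambda_j\ne\emptyset$.

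For each $j$, this is one inclusion between two finite unions of polyhedral cones.

Our estimates rest on the error bound of Hoffman [8].

**Theorem 1.** *For each matrix $A$ there is $\theta>0$ such that $\operatorname{dist}(w,\{v:Av\le b\})\le\theta\|(Aw-b)^+\|$ for all $w$ and all $b$ for which the system $Av\le b$ is solvable.*

It yields a constant $c>0$ with the following four properties, for all $i$ and $j$.

**(H1)** If $(x,y)\in G_i$ and $z\in\Lambda_i$, there is $x'$ with $(x',z)\in G_i$ and $\|x-x'\|\le c\|y-z\|$.

**(H2)** If $(x,y)\in G_i$ and $d\in0^+\Lambda_i$, there is $u$ with $(u,d)\in0^+G_i$ and $\|x-u\|\le c(1+\|y-d\|)$.

**(H3)** If $y\in\Lambda_i$, $z\in\Lambda_j$ and $\Lambda_i\cap\Lambda_j\neq\emptyset$, there is $p\in\Lambda_i\cap\Lambda_j$ with $\|y-p\|\le c\|y-z\|$.

**(H4)** If $y\in\Lambda_i$ and $z\in\Lambda_j$, there is $d\in0^+\Lambda_i\cap0^+\Lambda_j$ with $\|y-d\|\le c(1+\|y-z\|)$.

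Property (H1) is the theorem of Walkup and Wets [16]. For (H2), apply Theorem 1 at $x$ to the solvable system $A_iu\le-D_id$, noting that $A_ix+D_id\le b_i+D_i(d-y)$. For the last two, write $\Lambda_j=\{y:E_jy\le\beta_j\}$, so that $E_iy\le\beta_i$ and $E_jy\le\beta_j+E_j(y-z)$. Now apply Theorem 1 at $y$ to the system $E_ip\le\beta_i$, $E_jp\le\beta_j$, and to the system $E_id\le0$, $E_jd\le0$.

The next result, due to Shvartsman [15], is used only in Corollary 1.

**Theorem 2.** *Let $X$ be a Banach space and $N$ a positive integer. One can assign to each nonempty compact convex set $C\subseteq X$ of dimension at most $N$ a point $s(C)\in C$, so that $s$ is Lipschitz continuous with respect to the Hausdorff distance.*

## 3. Lipschitzian characterizations

Here is the main result.

**Theorem 3.** *For every polyhedral multifunction $F:R^n\to R^m$, the following are equivalent:*

(a) *$F$ is open and satisfies* (R).

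(b) *$\widehat F$ is open.*

(c) *$F^{-1}$ is Lipschitzian.*

(d) *There are an integer $N$ and a Lipschitzian polyhedral multifunction $H$ with domain $\operatorname{ran}F\times R^n$ such that each $H(y,a)$ is a subset of $F^{-1}(y)$, has at most $N$ elements, and contains every point of $F^{-1}(y)$ nearest to $a$.*

Some comments precede the proof. Condition (b) does not depend on the representation of the graph, so for an open $F$ neither does (R). In (d), the multifunctions $H(\cdot,a)$ share one Lipschitz constant, and their union is $F^{-1}$.

The number $N$ cannot be bounded in terms of $n$ and $m$. Let $f:R^2\to R^2$ be a coherently oriented piecewise linear map that winds $k$ times around the origin. It is open and surjective, and it restricts to a $k$-sheeted covering of $R^2\setminus\{0\}$. For fixed $a$, the set $\{x\ne0:x\in H(f(x),a)\}$ is nonempty, open and closed in $R^2\setminus\{0\}$. Therefore $N\ge k$. When $k\geq2$, the same argument shows that $f^{-1}$ has no continuous selection.

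We need three lemmas. The first extends the procedure of [7, Lemma 1] for following a line segment. It requires neither polyhedrality, nor finite dimension, nor finitely many pieces. Its proof combines an ordering of Bishop–Phelps type [2] with the usual treatment of a countable exceptional set in the mean value theorem [4].

**Lemma 1.** *Let $F$ be an open multifunction with closed graph from a Banach space into a normed space. Suppose that $\operatorname{Graph}F$ is the union of the graphs of countably many multifunctions $F_j$ whose inverses satisfy* (1) *with a common constant $\gamma$. If $y$ and $z$ are joined in $\operatorname{ran}F$ by a path of length $\ell$, then*

$$\operatorname{dist}(x,F^{-1}(z))\le\gamma\ell\quad\text{for all }x\in F^{-1}(y).$$

**Proof.** Let $p:[0,\ell]\to\operatorname{ran}F$ be the path, parametrized by arc length, and put $T_j=\{s:p(s)\in\operatorname{ran}F_j\}$. Let $E$ consist of those $s$ which, for some $j$, belong to $T_j$ and are isolated from the right in $T_j$. This set is countable. Given $\varepsilon>0$, choose numbers $w_s>0$ $(s\in E)$ with sum at most $\varepsilon$, and define

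$$\psi(s)=\gamma s+\sum_{r\in E,\ r<s}w_r .$$

Order the closed set $\Sigma=\{(s,v):0\le s\le\ell,\ v\in F^{-1}(p(s))\}$ by

$$(s,v)\preceq(s',v')\iff s\le s'\ \text{ and }\ \|v-v'\|\le\psi(s')-\psi(s).$$

Every chain has an upper bound. This is clear if the supremum of its first coordinates is attained. Otherwise, since $\psi$ is bounded and increasing, the second coordinates converge as the first increase to their supremum, and the limit point is an upper bound in $\Sigma$. By Zorn's lemma there is a maximal element $(s,v)\succeq(0,x)$.

Suppose that $s<\ell$, and choose $j$ with $v\in F_j^{-1}(p(s))$. If $s\notin E$, there is $s'\in T_j$ with $s'>s$, and then some $v'\in F_j^{-1}(p(s'))$ satisfies $\|v-v'\|\le\gamma(s'-s)$. If $s\in E$, openness provides $s'>s$ and $v'\in F^{-1}(p(s'))$ with $\|v-v'\|\le w_s$. Both cases contradict maximality. Hence $s=\ell$, $v\in F^{-1}(z)$, and $\|x-v\|\le\gamma\ell+\varepsilon$. □

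By (H1), Lemma 1 applies with $\gamma=c$ to every open polyhedral multifunction.

**Lemma 2.** *Let $F$ be polyhedral and open. If $y\in\Lambda_i$, $z\in\Lambda_j$ and $\Lambda_i\cap\Lambda_j\ne\emptyset$, then*

$$F^{-1}(y)\subseteq F^{-1}(z)+c(2c+1)\|y-z\|B. \tag{2}$$

*In particular,* (2) *holds for all $y,z\in\operatorname{ran}F$ with $\|y-z\|<\delta$. If every $G_j$ is a cone, it holds for all $y,z\in\operatorname{ran}F$.*

**Proof.** Take $p$ from (H3). The polygonal path $y,p,z$ lies in $\operatorname{ran}F$ and has length at most $(2c+1)\|y-z\|$. Apply Lemma 1, noting that $F^{-1}(z)$ is closed. The last two assertions follow from the choice of $\delta$ and from the fact that all cones contain the origin. □

Thus openness of a polyhedral $F$ is equivalent to the local lower Lipschitzian property of $F^{-1}$, whatever the range.

The nearest points of a nonconvex set need not move continuously. The third lemma repairs this by adding finitely many other stationary points of the distance.

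**Lemma 3.** *Let $\Phi:R^n\to R^l$ be open, and let its graph be a finite union of polyhedral cones. Then $\Phi$ has property* (d).

**Proof.** Let $h_i(x,w)=\langle c_i,x\rangle+\langle e_i,w\rangle$, $1\le i\le r$, be linear functions such that each of the cones is defined by some of the inequalities $h_i\le0$. Put $I(x,w)=\{i:h_i(x,w)=0\}$ and

$$H(w,a)=\big\{x\in\Phi^{-1}(w):a-x\in\operatorname{span}\{c_i:i\in I(x,w)\}\big\}.$$

A point of $\Phi^{-1}(w)$ nearest to $a$ is the projection of $a$ onto one of the polyhedral pieces of $\Phi^{-1}(w)$. By the optimality conditions for that projection, it belongs to $H(w,a)$. In particular, $\operatorname{dom}H=\operatorname{ran}\Phi\times R^n$.

Call an index set $J$, possibly empty, *independent* if the vectors $c_i$ $(i\in J)$ are linearly independent. For such $J$, let $x_J(w,a)$ be the orthogonal projection of $a$ onto $\{x:h_i(x,w)=0,\ i\in J\}$. The map $x_J$ is linear, and

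$$H(w,a)=\Phi^{-1}(w)\cap\{x_J(w,a):J\text{ independent}\}. \tag{3}$$

Indeed, if $x\in H(w,a)$, then $x=x_J(w,a)$ for any $J\subseteq I(x,w)$ that indexes a basis of the span in the definition of $H$. Conversely, if $x=x_J(w,a)$, then $J\subseteq I(x,w)$ and $a-x\in\operatorname{span}\{c_i:i\in J\}$. By (3), the graph of $H$ is a finite union of polyhedral cones, and $H$ has at most $N=\sum_{k\le n}\binom rk$ values at each point. By Lemma 2, applied to $H^{-1}$, it remains to prove that $H$ is lower semicontinuous.

Let $x\in H(w,a)$, $I=I(x,w)$, and $(w^\nu,a^\nu)\to(w,a)$ in $\operatorname{dom}H$. It suffices to show that $\operatorname{dist}(x,H(w^\nu,a^\nu))\to0$ along a subsequence. Since $\Phi$ is open, there are $x^\nu\in\Phi^{-1}(w^\nu)$ converging to $x$. We may assume that all $(x^\nu,w^\nu)$ lie in one cone $P=\{h_i\le0,\ i\in S\}$ of the graph. Then $(x,w)\in P$.

For $i\in I$ choose signs $\sigma_i^\nu=\pm1$ with $\sigma_i^\nu h_i(x^\nu,w^\nu)\le0$, taking $\sigma_i^\nu=1$ when $i\in S$. The polyhedral set

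$$Q^\nu=\{v:\sigma_i^\nu h_i(v,w^\nu)\le0,\ i\in I\}$$

contains $x^\nu$. Any minimal face of $Q^\nu$ is a translate of its lineality space. It therefore has the form $\{v:h_i(v,w^\nu)=0,\ i\in J\}$, where $J\subseteq I$ indexes a basis of $\operatorname{span}\{c_i:i\in I\}$; see [14, Section 8.5]. Passing to a subsequence, we may take $J$ independent of $\nu$. Then

$$v^\nu:=x_J(w^\nu,a^\nu)\in Q^\nu\quad\text{and}\quad v^\nu\to x_J(w,a)=x .$$

For $i\in S\cap I$ we have $h_i(v^\nu,w^\nu)\le0$, because $v^\nu\in Q^\nu$. For $i\in S\setminus I$ the same holds for large $\nu$, because $h_i(x,w)<0$. So $(v^\nu,w^\nu)\in P$ for large $\nu$, and $v^\nu\in H(w^\nu,a^\nu)$ by (3). □

**Proof of Theorem 3.** (a) ⇒ (c): For each pair $(k,j)$ with $\Lambda_k\cap\Lambda_j\ne\emptyset$, fix a point $(a_{kj},p_{kj})\in G_k$ with $p_{kj}\in\Lambda_j$. Let $\mu$ bound the norms of these finitely many points.

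Take $(x,y)\in G_i$ and $z\in\Lambda_j$, and put $\rho=\|y-z\|$. By Lemma 2 we may assume that $\rho\ge\delta$. By (H4) and (H2) there is $(u,d)\in0^+G_i$ with $d\in0^+\Lambda_j$ and

$$\|y-d\|\le c(1+\rho),\qquad\|x-u\|\le c\big(1+c(1+\rho)\big).$$

Let $k$ be the index supplied by (R). Then $(a_{kj}+u,\,p_{kj}+d)\in G_k$ and $p_{kj}+d\in\Lambda_j$. The segment from $p_{kj}+d$ to $z$ lies in $\Lambda_j$, so Lemma 1 gives

$$\operatorname{dist}(a_{kj}+u,F^{-1}(z))\le c\|p_{kj}+d-z\|\le c\big(\mu+c(1+\rho)+\rho\big).$$

Since $\|x-(a_{kj}+u)\|\le\|x-u\|+\mu$, we obtain

$$\operatorname{dist}(x,F^{-1}(z))\le C(1+\rho)\le C(1+\delta^{-1})\rho,$$

where $C$ depends only on $c$ and $\mu$.

(c) ⇒ (b): Let $\gamma$ be a Lipschitz constant for $F^{-1}$. Let $x\in\widehat F^{-1}(y,t)$, and let $(z,s)\to(y,t)$ in $\operatorname{ran}\widehat F$. If $t>0$, then eventually $s>0$, and scaling (1) gives

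$$\operatorname{dist}\big((s/t)x,\widehat F^{-1}(z,s)\big)\le\gamma\|(s/t)y-z\|\to0 .$$

If $t=0$, then $(x,y)\in0^+G_i$ for some $i$. Fix $(a,p)\in G_i$. For $s>0$ we have $a+x/s\in F^{-1}(p+y/s)$, and hence

$$\operatorname{dist}(x,\widehat F^{-1}(z,s))\le\gamma\|y-z\|+s(\|a\|+\gamma\|p\|). \tag{4}$$

This also holds for $s=0$. In that case $z\in0^+\Lambda_j$ for some $j$. Apply (4) at $(z+s'p',s')$ with $p'\in\Lambda_j$, let $s'\downarrow0$, and use the closedness of $\operatorname{Graph}\widehat F$. In all cases $\operatorname{dist}(x,\widehat F^{-1}(z,s))\to0$, so $\widehat F$ is open.

(b) ⇒ (a): Since $F^{-1}=\widehat F^{-1}(\cdot,1)$, the multifunction $F$ is open. Let $(u,d)\in0^+G_i$, $d\in0^+\Lambda_j$ and $p\in\Lambda_j$. As $t\downarrow0$, the points $(d+tp,t)$ of $\operatorname{ran}\widehat F$ tend to $(d,0)$. So there are $u_t\in\widehat F^{-1}(d+tp,t)$ with $u_t\to u$. Along some sequence $t\downarrow0$, the points $(u_t,d+tp,t)$ lie in a single cone $\widehat G_k$. Then $p+d/t\in\Lambda_k\cap\Lambda_j$, and in the limit $(u,d)\in0^+G_k$. This is (R).

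(b) ⇒ (d): Apply Lemma 3 to $\widehat F$ and restrict the resulting multifunction to $t=1$.

(d) ⇒ (c): Let $\gamma$ be a Lipschitz constant for $H$. If $x\in F^{-1}(y)$ and $z\in\operatorname{ran}F$, then

$$x\in H(y,x)\subseteq H(z,x)+\gamma\|y-z\|B\subseteq F^{-1}(z)+\gamma\|y-z\|B.\qquad\square$$

Although $F^{-1}$ may have no continuous selection, part (d) yields a randomized one.

**Corollary 1.** *Under the equivalent conditions of Theorem 3, there are $\gamma>0$ and probability measures $\mu_y$ $(y\in\operatorname{ran}F)$, each supported on at most $N$ points of $F^{-1}(y)$, such that*

$$\Big|\int g\,d\mu_y-\int g\,d\mu_z\Big|\le\gamma\|y-z\|$$

*for all $y,z\in\operatorname{ran}F$ and all $g:R^n\to R$ with Lipschitz constant one.*

**Proof.** Norm the finitely supported signed measures on $R^n$ of total mass zero by $\|\mu\|=\sup_g\int g\,d\mu$, with $g$ as above, and let $X$ be the completion. Let $\mu^0$ be the unit mass at the origin. The set $C(y)$ of all $\mu-\mu^0$, with $\mu$ a probability measure on $H(y,0)$, is compact, convex, and of dimension less than $N$. Moving each atom to a nearest point of $H(z,0)$ shows that $C$ is Lipschitzian. Take $\mu_y=s(C(y))+\mu^0$, with $s$ from Theorem 2. □

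## 4. Admissible ranges

We now ask on which ranges (R) may be omitted. Let $Y=\bigcup_{j=1}^L\Lambda_j$ be any finite union of nonempty polyhedral sets. For $d\in R^m$ put

$$Y[d]=\{y:y+td\in Y\text{ for all }t\ge0\},\qquad J(d)=\{j:d\in0^+\Lambda_j\}.$$

We call $Y$ *ray-connected* if $Y[d]$ is connected for every $d$. Note that $Y[0]=Y$.

**Theorem 4.** *For such a set $Y$, the following are equivalent:*

(a) *Every open polyhedral multifunction with range $Y$ has a Lipschitzian inverse.*

(b) *$Y$ is ray-connected.*

(c) *For every $d$, the set $\bigcup_{j\in J(d)}\Lambda_j$ is connected.*

(d) *There is $\kappa>0$ such that any $y,z\in Y$ are joined in $Y$ by a path of length at most $\kappa\|y-z\|$.*

Only finitely many sets $J(d)$ occur. For each of them, (c) says that the graph on $J(d)$ in which $i$ and $j$ are adjacent when $\Lambda_i\cap\Lambda_j\neq\emptyset$ is connected. So (c) is a finite test.

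The idea of following short paths is not new. It underlies the remark of Lee and Pham, and [7] reports that Stone used a Lipschitz path-connectedness hypothesis for linear complementarity problems. For definable sets, property (d) is studied under the name of Lipschitz normal embedding; see [3] and [13]. What Theorem 4 adds is the necessity of (d) and its reduction to (b) and (c).

**Proof.** (b) ⇔ (c): Put $U=\bigcup_{j\in J(d)}\Lambda_j$, so that $U\subseteq Y[d]$. If $y\in Y[d]$, some $\Lambda_j$ contains $y+td$ for arbitrarily large $t$, and then $j\in J(d)$. Thus $y$ is joined to $U$ by a segment in $Y[d]$, and (c) implies (b).

The same observation shows that the closed sets $\Lambda_j+Rd$, $j\in J(d)$, cover $Y[d]$. If two of them meet, so do the corresponding sets $\Lambda_j$, as one sees by moving far in the direction $d$. A separation of $U$ therefore gives a separation of $Y[d]$.

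(c) ⇒ (d): Fix a point in each nonempty intersection $\Lambda_i\cap\Lambda_j$, and let $\mu$ bound the norms of these points. Let $y\in\Lambda_i$, $z\in\Lambda_j$ and $\rho=\|y-z\|$. If $\Lambda_i$ meets $\Lambda_j$, then (H3) gives a path of length at most $(2c+1)\rho$.

Otherwise $\rho\ge\delta$. Take $d$ from (H4). By (c), there are distinct indices $i=j_0,j_1,\dots,j_l=j$ in $J(d)$ such that consecutive sets meet. Let $p_k$ be the fixed point of $\Lambda_{j_{k-1}}\cap\Lambda_{j_k}$. The polygonal path

$$y,\ p_1+d,\ \dots,\ p_l+d,\ z$$

lies in $Y$. Its length is at most $\|y-d\|+\|z-d\|+2L\mu\le2c(1+\rho)+\rho+2L\mu$. Since $\rho\ge\delta$, this is at most a fixed multiple of $\rho$.

(d) ⇒ (a): This follows from Lemma 1.

(a) ⇒ (c): Suppose that $J(d)$ splits into nonempty sets $J_1$ and $J_2$ such that $\Lambda_i\cap\Lambda_j=\emptyset$ for $i\in J_1$, $j\in J_2$. Put $Y_1=\bigcup_{j\in J_1}\Lambda_j$ and $Y_2=\bigcup_{j\notin J_1}\Lambda_j$.

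If $d=0$, these sets are disjoint. Define $F:R\to R^m$ by $F^{-1}(y)=\{0\}$ on $Y_1$ and $F^{-1}(y)=R$ on $Y_2$. Then $F$ is polyhedral and open, but $F^{-1}$ is not Lipschitzian.

If $d\ne0$, let $Z=\{0\}\cup\bigcup_{j\notin J(d)}\Lambda_j$. Let $\varphi(y)$ be the distance from $y$ to $Z$ in the maximum norm for $y\in Y_1$, and let $\varphi=0$ on $Y_2$. Since $Y_1\cap Y_2\subseteq Z$, the function $\varphi$ is well defined, continuous and piecewise affine on $Y$. Hence $F=\varphi^{-1}$ is an open polyhedral multifunction with range $Y$. Choose $p\in Y_1$, and $p'\in\Lambda_j$ with $j\in J_2$. Then $\varphi(p'+td)=0$ for all $t\geq0$. On the other hand $\varphi(p+td)\to\infty$, because $d$ is not a recession direction of any piece of $Z$. So $\varphi$ is not Lipschitzian. □

**Corollary 2.** *Let $F$ be polyhedral with ray-connected range. This holds, in particular, if the range is star-shaped, or bounded and connected. Then openness of $F$, the local lower Lipschitzian property of $F^{-1}$ on $\operatorname{ran}F$, and conditions* (a)–(d) *of Theorem 3 are all equivalent.*

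**Proof.** Only the two special cases need comment. If $Y$ is bounded, then $Y[d]=\emptyset$ for $d\ne0$. Suppose that $Y$ is star-shaped about $p$, and let $y\in Y[d]$. For $0<\theta\le1$ and $t\ge0$,

$$(1-\theta)p+\theta y+td=(1-\theta)p+\theta\big(y+(t/\theta)d\big)\in Y .$$

Since $Y$ is closed, the left side belongs to $Y$ for $\theta=0$ as well. So $Y[d]$ is star-shaped about $p$. □

Connectedness of the range is insufficient even for a piecewise affine map of the plane whose range has interior points.

**Example 1.** With $\operatorname{mid}$ denoting the median of three numbers, define $f:R^2\to R^2$ by

$$f(x)=\Big((|x_1|-1)^+-|x_2|,\ \operatorname{mid}\{-1-|x_2|,\ x_1,\ 1+|x_2|\}\Big).$$

Solving $f(x)=y$ separately for $|x_1|\le1$ and $|x_1|\ge1$, one finds that the range is the connected set $Y=\{y:y_1\le0\text{ or }|y_2|\ge1\}$, and that

$$f^{-1}(y)=\Big\{\Big(y_2+\operatorname{sgn}(y_2)\,y_1^+,\ \pm\big((|y_2|-1)^++(-y_1)^+\big)\Big)\Big\}.$$

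Both branches are continuous on $Y$, so $f$ is open. However, for $t\ge0$,

$$f^{-1}(t,1)=\{(1+t,0)\},\qquad f^{-1}(t,-1)=\{(-1-t,0)\}.$$

Thus $f^{-1}$ is not Lipschitzian. Here $Y[d]$ is disconnected for $d=(1,0)$.

## 5. Global error bounds

For a polyhedral $F$, the Lipschitzian property of $F^{-1}$ is the same as the global error bound

$$\operatorname{dist}(x,F^{-1}(z))\le\gamma\|y-z\|\quad\text{for all }(x,y)\in\operatorname{Graph}F,\ z\in\operatorname{ran}F. \tag{5}$$

Recession analysis was applied to error bounds with a fixed right-hand side by Gowda [6] and Dolgopolik [5]. In (5) the constant must serve for all $z$. The next theorem describes how (5) can fail. Its second part is the estimate that does hold on every connected range.

**Theorem 5.** *Let $F$ be polyhedral and open.*

(i) *If* (5) *fails for every $\gamma$, there are half-lines $(a+tu,p+td)$ in $\operatorname{Graph}F$ and $p'+td$ in $\operatorname{ran}F$ $(t\ge0$, possibly with $d=0)$, and a number $\kappa>0$, such that*

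$$\operatorname{dist}(a+tu,F^{-1}(p'+td))\ge\kappa t\quad\text{for all large }t.$$

(ii) *If $\operatorname{ran}F$ is connected, there is $C>0$ such that*

$$\operatorname{dist}(x,F^{-1}(z))\le C(1+\|y\|)\|y-z\|\quad\text{for all }(x,y)\in\operatorname{Graph}F,\ z\in\operatorname{ran}F.$$

**Proof.** (i) By Theorem 3, condition (R) fails for some $i$, $j$ and $(u,d)$. Take $(a,p)\in G_i$ and $p'\in\Lambda_j$. If there were no such $\kappa$, we could find $t_\nu\to\infty$ and $x^\nu\in F^{-1}(p'+t_\nu d)$ with $x^\nu/t_\nu\to u$. Along a subsequence, the points $(x^\nu,p'+t_\nu d)$ would lie in one set $G_k$. Then $\Lambda_k\cap\Lambda_j\ne\emptyset$ and $(u,d)\in0^+G_k$, a contradiction.

(ii) By Lemma 2 we may assume that $\rho=\|y-z\|\ge\delta$. The path in the proof of Theorem 4, taken with $d=0$, joins $y$ to $z$ and has length at most $2\|y\|+\rho+2L\mu$. This is at most a fixed multiple of $(1+\|y\|)\rho$. Apply Lemma 1. □

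So when the range is connected and $F$ is open, the best constant in (5) over $\|y\|,\|z\|\le r$ either stays bounded or grows exactly linearly in $r$. Part (i) also shows that a global nonlinear error bound always improves to a linear one.

**Corollary 3.** *Let $F$ be polyhedral, and let $\omega:[0,\infty)\to[0,\infty)$ satisfy $\omega(r)\to0$ as $r\to0$. If $\operatorname{dist}(x,F^{-1}(z))\le\omega(\|y-z\|)$ for all $(x,y)\in\operatorname{Graph}F$ and $z\in\operatorname{ran}F$, then* (5) *holds for some $\gamma$.*

**Proof.** The hypothesis implies that $F$ is open. It also bounds the distance in Theorem 5(i) by $\omega(\|p-p'\|)$. □

## 6. Applications

Let $M\in R^{n\times n}$, and let $\mathscr K=\{x:Ax\le b\}$ be nonempty. The affine variational inequality $\mathrm{AVI}(M,\mathscr K,q)$ asks for $x\in\mathscr K$ with $\langle Mx+q,v-x\rangle\ge0$ for all $v\in\mathscr K$. Denote its solution set by $\mathscr S(q)$. Theorem 10 of [7] characterizes the Lipschitzian property of $\mathscr S$ when the problem is solvable for every $q$. To remove this assumption, put

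$$\mathscr K_t=\{x:Ax\le tb\}\qquad(t\ge0),$$

and let $\mathscr S(q,t)$ be the solution set of $\mathrm{AVI}(M,\mathscr K_t,q)$.

**Theorem 6.** *The following are equivalent:*

(i) *$q\mapsto\mathscr S(q)$ is Lipschitzian on its domain.*

(ii) *$(q,t)\mapsto\mathscr S(q,t)$ is lower semicontinuous on its domain.*

(iii) *$(q,t)\mapsto\mathscr S(q,t)$ is Lipschitzian on its domain.*

**Proof.** Let $F$ be the inverse of $q\mapsto\mathscr S(q)$. By Theorem 3 and Lemma 2, it suffices to show that $\widehat F^{-1}(q,t)=\mathscr S(q,t)$.

For $t>0$ this follows by scaling. By the Karush–Kuhn–Tucker conditions, the graph of $(q,t)\mapsto\mathscr S(q,t)$ is a finite union of polyhedral cones, and so is closed. Hence $\widehat F^{-1}(q,0)\subseteq\mathscr S(q,0)$.

Conversely, let $x\in\mathscr S(q,0)$ and $w=-Mx-q$. Then $\langle w,\cdot\rangle$ is nonpositive on $\mathscr K_0=0^+\mathscr K$ and vanishes at $x$. So it attains its maximum over $\mathscr K$ at some point $x^0$, and also at $x^0+sx$ for every $s>0$. Therefore $x^0+sx\in\mathscr S(sq-Mx^0)$. Dividing by $s$ and letting $s\to\infty$ gives $x\in\widehat F^{-1}(q,0)$. □

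When $\mathscr K$ is a cone, as in the linear complementarity problem, we may take $b=0$. Then $t$ plays no role, and lower semicontinuity of $\mathscr S$ on its domain already gives the Lipschitzian property and the conclusions of Theorem 3(d) and Corollary 1. For general $\mathscr K$, the parameter $t$ cannot be dropped.

**Example 2.** Let $P$ be the set of $v=(v_1,v_2,v_3)$ satisfying

$$v_3-v_1\le1,\qquad v_3-v_1-2v_2\le-1,\qquad -v_3-v_1\le1,\qquad -v_3-v_1+2v_2\le-1 .$$

The outer normals of these constraints are

$$n_1=(-1,0,1),\quad n_2=(-1,-2,1),\quad n_3=(-1,0,-1),\quad n_4=(-1,2,-1).$$

In $P$, the first constraint can be active only when $v_2\ge1$, and the third only when $v_2\le-1$.

Let $\mathscr K=P\times R^2$ and $M(v,\lambda)=(0,0,-v_3,v_1,v_2)$. Then $(v,\lambda)\in\mathscr S(q)$ if and only if $v\in P$, $(v_1,v_2)=-(q_4,q_5)$, and $(-q_1,-q_2,v_3-q_3)$ is an outer normal to $P$ at $v$.

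We claim that $v$ is determined by $q$. Suppose that $v$ and $v'$ both qualify, with $v_3>v_3'$. Only the first two constraints can be active at $v$, and only the last two at $v'$. Subtracting the two normals gives

$$\alpha_1n_1+\alpha_2n_2-\alpha_3n_3-\alpha_4n_4=(0,0,v_3-v_3'),$$

where $\alpha_i\ge0$, and $\alpha_i>0$ only if the $i$th constraint is active at the relevant point. The second coordinate forces $\alpha_2=\alpha_4=0$. The other two then give $\alpha_1=\alpha_3>0$. Hence $v_2\ge1$ and $v_2=v_2'\le-1$, which is impossible.

Thus $\mathscr S(q)=\{v(q)\}\times R^2$ on the domain of $\mathscr S$. The single-valued map $v(\cdot)$ is polyhedral, hence continuous by Theorem 1, so $\mathscr S$ is lower semicontinuous. Its domain is connected, being a linear image of the graph of the normal cone map of $\mathscr K$.

For $t\ge1$, the normals $(t+1)n_1$ and $(t+1)n_3$ show that

$$v(t+1,0,0,-t,-1)=(t,1,t+1),\qquad v(t+1,0,0,-t,1)=(t,-1,-t-1).$$

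The two data vectors are at distance $2$, while the solution sets are more than $2t$ apart. So $\mathscr S$ is not Lipschitzian.

## 7. Concluding remarks

We have shown that, for an arbitrary polyhedral multifunction, the Lipschitzian property of the inverse is equivalent to openness of the homogenization. Openness of the multifunction itself is sufficient for all multifunctions with a given range exactly when that range is ray-connected.

Lemma 1 extends the theorem of [7] in a further direction. Consider a multifunction with closed graph and convex range from a Banach space into a normed space. If its graph consists of countably many pieces whose inverses are Lipschitzian with a common constant, then it is open if and only if its inverse is Lipschitzian.

The set $\mathscr K$ in Example 2 contains lines. We do not know whether lower semicontinuity of $\mathscr S$ on its domain implies the Lipschitzian property whenever $\mathscr K$ has a vertex.
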